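# One Elementary Tree Can Make Probabilistic Disambiguation NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The Most Probable Parse (MPP) is computable in polynomial time under Stochastic Context-Free Grammars (SCFGs) and is NP-hard under Stochastic Tree-Substitution Grammars (Sima'an, 1996). We determine how small a departure from SCFGs suffices for hardness. The exact MPP problem is NP-complete under a fixed grammar of eleven context-free productions and **one** tree of depth two, for every choice of positive rational probabilities. Only two nodes in this grammar are neither roots nor leaves, and with one such node the problem is polynomial. More generally, consider a depth-two tree whose productions form an unambiguous grammar. Unless P = NP, adding it to some SCFG makes MPP NP-hard exactly when its root production recurs at two or more of its children. When the single tree has unrestricted depth and belongs to the input, it is NP-hard even to approximate the MPP of an $n$-word sentence within a factor $2^{n^{1-\varepsilon}}$.

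## 1 Motivation

Tree-grammars enrich an SCFG with elementary trees that span several productions. A parse can then be derived in several ways, and its probability becomes a sum. Sima'an (1996; 1999) proved that maximizing this sum is NP-hard. His reduction builds a grammar from a Boolean formula, and both the number and the size of its deep trees grow with the formula. The proof therefore leaves room for a cautious strategy: keep the grammar context-free apart from a few small trees, and hope that exact disambiguation stays tractable.

This paper shows that the strategy can fail at the first tree. Consider the productions

$$
\begin{aligned}
S&\to \mathsf a\,S\,S \mid \mathsf x\mid \mathsf e\mid \mathsf b\mid M\,Y\,M\\
M&\to \mathsf b\mid \mathsf c\\
Y&\to \mathsf a\,Y\mid \mathsf x\,Y\mid \mathsf a\mid \mathsf x
\end{aligned}
$$

together with the tree of figure 1, and call this grammar $G_0$. We prove that MPP is NP-complete under $G_0$, whatever positive rational probabilities it is given.

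```
            S
      /     |       \
     a      S        S
          / | \    / | \
         a  S  S  a  S  S
```

Figure 1: The only elementary tree of $G_0$ that is not a production

Most earlier hardness results of this kind take the model as part of the input. They concern most probable strings (Goodman, 1998; Casacuberta and de la Higuera, 2000), their approximation (Lyngsø and Pedersen, 2002), and grammars with latent annotations (Matsuzaki et al., 2005). Two results are closer to ours. Brejová et al. (2007) show that the most probable annotation is NP-hard to find under one fixed Hidden Markov Model. De Campos (2011) reduces PARTITION to MAP inference in very simple Bayesian networks, with probability tables that depend on the instance.

In our setting there are no hidden states or tables to design. The parse shows every label, and hides only which occurrences of one tree were generated in a single step. That choice is governed by one number, which the reduction does not control. We overcome this by making the sentence spell out gadgets that simulate the numbers we need. The use of tree-shaped gadgets to simulate weights with exponential precision comes from the complexity of counting (Bezáková et al., 2018; Galanis et al., 2020). We prove the version needed here.

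On the positive side, Sima'an (1996) suggests giving each elementary tree the total probability of its derivations and then computing a Most Probable Derivation (MPD). Chappelier and Rajman (2001) study tree-grammars for which such a reduction to the MPD is exact. Our polynomial algorithm applies their idea, and our lower bound shows where it stops working.

Section 2 fixes the definitions. Section 3 states and proves the results, and section 4 discusses their scope.

## 2 Preliminaries

### 2.1 One-tree grammars

A **fragment** is a finite ordered tree with non-terminals at its non-leaf nodes, and terminals or non-terminals at its leaves. There are no empty leaves. A **production** is a fragment of depth one. A node is **interior** if it is neither the root nor a leaf.

A Stochastic Tree-Substitution Grammar (**STSG**) consists of a start symbol $S$ and finitely many fragments of depth at least one, the **elementary trees**. Each has a rational probability $PT$, and the probabilities of the trees with a given root label sum to 1. A **derivation** of a fragment assembles it from elementary trees by substitution, and its probability is the product of theirs.

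We write $P(t)$ for the total probability of the derivations of a fragment $t$. It is computable bottom-up in polynomial time. Different derivations of $t$ are mutually exclusive events, so $P(t)\le1$. A **parse** is a derivable fragment with root $S$ and only terminal leaves.

A **one-tree grammar** is an STSG in which all elementary trees except one, called $f$, are productions. An **occurrence** of $f$ in $t$ is a node at which a copy of $f$ is rooted. The leaves of the copy may be further expanded in $t$. The occurrence **covers** the non-leaf nodes of the copy, and two occurrences **overlap** if they cover a common node. A derivation of $t$ amounts to a set of pairwise non-overlapping occurrences, with all uncovered non-leaf nodes expanded by productions.

Let $P_0(t)$ be the product of the probabilities of the productions in $t$, counted with multiplicity. If $P_0(f)>0$, then

$$
P(t)=P_0(t)\,Z(t),\qquad Z(t)=\sum_{I}\lambda^{|I|},\qquad \lambda=\frac{PT(f)}{P_0(f)}, \tag{1}
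$$

where $I$ ranges over the sets of pairwise non-overlapping occurrences in $t$.

Suppose that $f$ has depth two, and let $r$ be its root production. A child position of the root is **repeated** if $f$ expands that child by $r$ again. Let $d(f)$ be the number of repeated positions. Every occurrence carries the production $r$, and it covers only itself and some of its children. Hence:

> Two occurrences overlap exactly when one is a child of the other in a repeated position.

We call the productions of $f$ **unambiguous** if no two fragments that are built from them and have the root label of $f$ share a frontier. The one-node fragment is included here. The condition holds, for example, when distinct productions of $f$ begin with distinct terminals. The tree of figure 1 satisfies it and has $d(f)=2$.

### 2.2 The problems

A word-graph is a product $Q_1\times\dots\times Q_n$ of sets of terminals. The following decision problems take a rational threshold $Q$, written in binary.

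**MPP** Given a sentence, is one of its parses of probability at least $Q$?

**MPPWG** Given a word-graph, is some parse of one of its sentences of probability at least $Q$?

**MPS** Given a word-graph, is one of its sentences of total probability at least $Q$?

The main reduction starts from the following NP-complete problem (Garey and Johnson, 1979).

**PARTITION** Given positive integers $k_1,\dots,k_m$ in binary, are there signs $\sigma_i\in\{+1,-1\}$ with $\sum_i\sigma_ik_i=0$?

## 3 Complexity under one-tree grammars

**Theorem 1.** *Let $f$ be a fragment of depth two.*

*(a) Suppose that $d(f)\ge2$ and that the productions of $f$ are unambiguous. Then there is a finite set of productions such that, for every assignment of positive rational probabilities making them and $f$ an STSG, MPP and MPPWG are NP-complete under that fixed grammar. For the tree of figure 1, the grammar is $G_0$.*

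*(b) Suppose that $d(f)\le1$. Then MPP and MPPWG are solvable in polynomial time under every one-tree grammar with tree $f$, even when the grammar, including $f$, is part of the input.*

A grammar with exactly one interior node is a one-tree grammar whose tree has depth two and $d(f)\le1$. This gives a sharp threshold.

**Corollary 2.** *MPP is polynomial for STSGs whose elementary trees contain at most one interior node in total. It is NP-complete under a fixed STSG with two.*

Sections 3.1 and 3.2 prove part (a), and section 3.3 proves part (b). Sections 3.4 and 3.5 treat approximation and MPS.

### 3.1 The grammar and its gadgets

Let $f$ be as in part (a), and take its root label as the start symbol $S$. Introduce new terminals $\mathsf b,\mathsf c,\mathsf e$, new non-terminals $M,Y$, and a new terminal $\mathsf x_X$ for each non-terminal $X$ of $f$. Let $\Sigma$ consist of the terminals of $f$ and the symbols $\mathsf x_X$. The grammar contains $f$, the productions of $f$, and

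$$
X\to\mathsf x_X,\qquad S\to\mathsf e\mid\mathsf b\mid MYM,\qquad M\to\mathsf b\mid\mathsf c,\qquad Y\to \tau Y\mid\tau\quad(\tau\in\Sigma).
$$

Fix any positive rational probabilities. They determine the number $\lambda>0$ in (1). Put $\mu=1/(1+\lambda)$. In sections 3.1 and 3.2, all constants may depend on this fixed grammar.

Choose two repeated positions of $f$, and call them the left and the right slot in order of appearance. **Gadgets** are the fragments defined by three rules:

1. The production $r$ is a gadget, written $\circ$.
2. If $s$ is a gadget, so is $[s]$, obtained by substituting $s$ in the left slot of $r$.
3. If $s,t$ are gadgets, so is $\langle s,t\rangle$, obtained from $f$ by replacing the copies of $r$ in the left and right slots by $s$ and $t$.

Every gadget has root production $r$, so the root of $\langle s,t\rangle$ is an occurrence of $f$. Every other node of a gadget that carries $r$ has a leaf in its right slot, and is not an occurrence. Expanding leaves by the new productions creates no further occurrences.

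Let $Z^\circ(s)$ be the part of the sum $Z(s)$ in which $I$ omits the root. Define the **ratio** of $s$ as $\rho(s)=Z^\circ(s)/Z(s)$. The description of overlaps gives

$$
\begin{gathered}
Z(\circ)=Z^\circ(\circ)=1,\qquad Z([s])=Z^\circ([s])=Z(s),\\
Z^\circ(\langle s,t\rangle)=Z(s)Z(t),\qquad
Z(\langle s,t\rangle)=Z(s)Z(t)+\lambda Z^\circ(s)Z^\circ(t).
\end{gathered}\tag{2}
$$

Thus $\rho(\circ)=\rho([s])=1$ and $\rho(\langle s,t\rangle)=1/(1+\lambda\rho(s)\rho(t))$. All ratios lie in $[\mu,1]$. In matrix form,

$$
\begin{pmatrix}Z(\langle s,t\rangle)\\ Z^\circ(\langle s,t\rangle)\end{pmatrix}
=Z(s)\,N(\lambda\rho(s))\begin{pmatrix}Z(t)\\ Z^\circ(t)\end{pmatrix},
\qquad N(w)=\begin{pmatrix}1&w\\1&0\end{pmatrix}. \tag{3}
$$

Write $s\triangleleft t$ for the gadget obtained by replacing the first $\circ$ in the expression for $s$ by $[t]$. The rules (2) are linear in the pair $(Z,Z^\circ)$ of each argument, so

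$$
\rho(s\triangleleft t)=\rho(s),\qquad Z(s\triangleleft t)=Z(s)Z(t). \tag{4}
$$

The productions of $s\triangleleft t$ are those of $s$ together with those of $t$. Consequently $s\triangleleft t$ and $t\triangleleft s$ have the same $Z$ and the same multiset of productions, while their ratios are $\rho(s)$ and $\rho(t)$.

The next lemma lets us prescribe ratios.

**Lemma 3.** *For every sufficiently large integer $\ell$ there is a rational $\rho^*\in[\mu,1]$, computable in time polynomial in $\ell$, with the following property. Given a rational $y$ with $|y-\rho^*|\le2^{-\ell}$, one can construct a gadget $t$ with $|\rho(t)-y|\le2^{-5\ell}$, in time polynomial in $\ell$ and the length of $y$.*

*Proof.* We first obtain coarse adjustments at every scale, and then combine many of them.

*Coarse adjustments.* Let $\pi_0=\circ$ and $\pi_{j+1}=\langle\circ,\pi_j\rangle$, and put $p_j=\rho(\pi_j)$. Then $p_0=1$, $p_1=\mu$ and $p_{j+1}=1/(1+\lambda p_j)$. The equation $\lambda z^2+z=1$ has roots $\xi\in(\mu,1)$ and $\xi'<-\xi$. Direct calculation gives

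$$
\frac{p_{j+1}-\xi}{p_{j+1}-\xi'}=-\theta\,\frac{p_j-\xi}{p_j-\xi'},\qquad \theta=\frac{\xi}{|\xi'|}\in(0,1).
$$

Hence $p_j-\xi$ has sign $(-1)^j$, and $c_1\theta^j\le|p_j-\xi|\le c_2\theta^j$ for positive constants $c_1,c_2$. Put $c_3=c_1\theta^2/c_2$. We claim:

> $(*)$ For every $z\in[\mu,1]$ other than $\xi$, some $p_j$ in the closed interval between $\xi$ and $z$ satisfies $|p_j-\xi|\ge c_3|z-\xi|$.

Take the least $j$ for which $p_j$ is in that interval. If $j\le1$, then $p_j=z$. Otherwise $|z-\xi|<|p_{j-2}-\xi|\le|p_j-\xi|/c_3$. This proves the claim, and shows that $j=O(1+\log(1/|z-\xi|))$.

*Combining them.* Let $H=2^h$ be the least power of two with $(1-c_3\mu^2)^H\le2^{-5\ell-1}$. Then $H=O(\ell)$. Combine $H$ gadgets by $\langle\cdot,\cdot\rangle$ in a complete binary expression of height $h$. The resulting ratio is a function $R(z_1,\dots,z_H)$ of their ratios, defined on all of $[\mu,1]^H$. It has two useful properties.

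1. On $[\mu,1]^2$, the partial derivatives of $1/(1+\lambda zz')$ have absolute value between $\lambda\mu^3$ and $\lambda$. So $R$ is strictly monotone in each variable, and the absolute value of its slope lies between $(\lambda\mu^3)^h\ge\ell^{-O(1)}$ and $\lambda^h\le\ell^{O(1)}$.
2. In each single variable, $R$ is a quotient of two linear functions with nonnegative coefficients. Its slope therefore varies by a factor of at most $\mu^{-2}$ over $[\mu,1]$.

Choose $L=O(\ell)$ with $H\lambda^hc_2\theta^L\le2^{-5\ell-1}$. Replacing $\xi$ by $p_L$ in any number of arguments then changes $R$ by at most $2^{-5\ell-1}$. Set $\rho^*=R(p_L,\dots,p_L)$.

Given $y$, start with all arguments equal to $\xi$. The error $|y-R|$ is at most $2^{1-\ell}$. While it exceeds $2^{-5\ell-1}$, treat the next argument as follows. Since $\xi$ is interior to $[\mu,1]$ and $\ell$ is large, property 1 provides a value $z\in[\mu,1]$ of this argument that would make $R=y$. Set the argument to the corresponding $p_j$ from $(*)$. This moves $R$ towards $y$ without passing it. By property 2, it removes at least the fraction $c_3\mu^2$ of the error.

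By the choice of $H$, the process stops within $H$ steps. At each step $|z-\xi|\ge2^{-5\ell-1}\lambda^{-h}$, so $j=O(\ell)$. Set all untreated arguments to $p_L$. The error is now at most $2^{-5\ell}$, and every argument is the ratio of a gadget $\pi_j$ with $j=O(\ell)$.

The resulting gadget has size $O(\ell^2)$. All calculations can be done exactly in the fixed field $\mathbb Q(\xi)$, of degree at most two, on numbers of polynomial length. ∎

Four adjustable ratios will suffice to prescribe a matrix. For $w=(w_1,\dots,w_4)$, define

$$
K(w)=(1+w_4)N(w_1)N(w_2)N(w_3)
=(1+w_4)\begin{pmatrix}1+w_1+w_2&(1+w_1)w_3\\1+w_2&w_3\end{pmatrix}.
$$

If a matrix $A$ has $A_{21}$, $A_{22}$, $A_{11}-A_{21}$ and $A_{12}-A_{22}$ all nonzero, then $K(w)=A$ is solved by

$$
w_1=\frac{A_{12}}{A_{22}}-1,\quad
w_2=\frac{w_1A_{21}}{A_{11}-A_{21}}-1,\quad
w_3=\frac{(1+w_2)A_{22}}{A_{21}},\quad
w_4=\frac{A_{21}}{1+w_2}-1. \tag{5}
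$$

For $A=K(w)$ with $w$ positive, the four quantities are positive and (5) returns $w$. Hence (5) is Lipschitz on a fixed neighbourhood of the compact set $\{K(z,z,z,z):\lambda\mu\le z\le\lambda\}$.

### 3.2 PARTITION to MPP

Let $k_1,\dots,k_m$ be an instance, and put $\Lambda=\sum_i k_i$. We construct a sentence with one parse for each sign vector $\sigma$. Up to a change of basis, each sign selects a small rotation of the plane in one of two directions. The probability of the parse is largest when the rotations cancel.

**Reduction:** Put $\ell=c\,(m+\lceil\log_2\Lambda\rceil)$ and $\eta=2^{-2\ell}$, where $c$ is a sufficiently large integer constant. The constants in the estimates below are uniform in $\rho^*\in[\mu,1]$, so they do not depend on $c$.

*1. Target matrices.* Take $\rho^*$ from Lemma 3, let $w^*=\lambda\rho^*$, and define

$$
D=N(\lambda)N(\lambda\mu),\qquad T=K(w^*,w^*,w^*,w^*)\,D,
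$$

$$
\mathbf 1=\begin{pmatrix}1\\1\end{pmatrix},\qquad
u=\begin{pmatrix}1\\ \lambda\mu\end{pmatrix},\qquad
v=T^m\mathbf 1,\qquad
v'=\begin{pmatrix}-\lambda\mu\\1\end{pmatrix}.
$$

The matrices $T$, $D$ and their inverses have bounded norm. Since $T$ is nonnegative and $T_{11}\ge1$, we have $\det(v,v')=u^{\top}v\ge1$. Also $u^\top v'=0$. Define the matrix $J$ by $Jv=v'$ and $Jv'=-v$. Then $J^2=-\mathrm{Id}$ and $\|J\|\le2^{O(m)}$. The targets are

$$
E_i^{\pm}=T^{-(i-1)}\,(\mathrm{Id}\pm\eta k_iJ)\,T^{i}\qquad(1\le i\le m).
$$

*2. Gadgets.* We have $\|E_i^\pm-T\|\le2^{O(m)}\Lambda\eta$. Applying (5) to $E_i^\pm D^{-1}$ therefore gives rational vectors $w_i^\pm$ with

$$
K(w_i^\pm)D=E_i^\pm,\qquad |w_{ij}^\pm-w^*|\le2^{O(m)}\Lambda\eta\le\lambda2^{-\ell}\quad(1\le j\le4).
$$

By Lemma 3, construct gadgets $t_{ij}^\pm$ such that $\hat w_{ij}^\pm=\lambda\rho(t_{ij}^\pm)$ is within $\lambda2^{-5\ell}$ of $w_{ij}^\pm$. Put

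$$
s_{ij}^+=t_{ij}^+\triangleleft t_{ij}^-,\qquad s_{ij}^-=t_{ij}^-\triangleleft t_{ij}^+ .
$$

*3. Combs.* Let the **block** $B_i^\pm$ be the list of four gadgets

$$
s_{i1}^\pm,\quad s_{i2}^\pm,\quad s_{i3}^\pm,\quad [\langle s_{i4}^\pm,\circ\rangle].
$$

Let the **separator** be $q=\langle\circ,\circ\rangle$. For a sign vector $\sigma$, form the list $q,B_1^{\sigma_1},q,\dots,q,B_m^{\sigma_m},q$. If its members are $g_1,\dots,g_{5m+1}$, define

$$
\Gamma_\sigma=\langle g_1,\langle g_2,\dots\langle g_{5m+1},\circ\rangle\dots\rangle\rangle .
$$

*4. The sentence.* Write $\mathrm{fr}$ for the frontier. There are fixed strings $\alpha,\beta,\gamma$ with $\mathrm{fr}(\langle s,t\rangle)=\alpha\,\mathrm{fr}(s)\,\beta\,\mathrm{fr}(t)\,\gamma$. Thus $\sigma_i$ affects $\mathrm{fr}(\Gamma_\sigma)$ only between the two separators around block $i$.

Each separator has at least four leaves labelled $S$. For each block, single out the last $S$-leaf of the preceding separator and the second $S$-leaf of the following one. Displaying these leaves gives

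$$
\mathrm{fr}(\Gamma_\sigma)=h_0\;S\,y_1^{\sigma_1}S\;h_1\;S\,y_2^{\sigma_2}S\;\cdots\;S\,y_m^{\sigma_m}S\;h_m .
$$

The strings $h_i$ do not depend on $\sigma$, and each of $h_1,\dots,h_{m-1}$ contains an $S$. The strings $y_i^+$ and $y_i^-$ are nonempty and end with the same symbol, which belongs to the separator. They are also permutations of each other, because the root label and the multiset of productions of a fragment determine its multiset of leaves.

Obtain $\bar y_i^\pm$ from $y_i^\pm$ by replacing every non-terminal $X$ with $\mathsf x_X$. Obtain $\bar h_i$ from $h_i$ in the same way, except that $S$ becomes $\mathsf e$. The input sentence is

$$
\bar h_0\;\;\mathsf b\,\bar y_1^+\,\mathsf c\,\bar y_1^-\,\mathsf b\;\;\bar h_1\;\cdots\;\mathsf b\,\bar y_m^+\,\mathsf c\,\bar y_m^-\,\mathsf b\;\;\bar h_m .
$$

**The parses of the sentence:** Every parse consists of a top part built from the productions of $f$, whose non-terminal leaves are expanded by the new productions. Call the yield of such a leaf a **token**. A token is either one of $\mathsf x_X,\mathsf e,\mathsf b$, or a **long token** in $\{\mathsf b,\mathsf c\}\Sigma^+\{\mathsf b,\mathsf c\}$. It determines its subtree uniquely.

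A long token cannot join the $\mathsf b$'s of neighbouring blocks, because an $\mathsf e$ lies between them. Each $\mathsf c$ must belong to a long token. So in block $i$ exactly one of two things happens:

- $\mathsf c\,\bar y_i^-\mathsf b$ is a token and the first $\mathsf b$ is a token. The top part then has $S\,y_i^+S$ on its frontier.
- $\mathsf b\,\bar y_i^+\mathsf c$ is a token and the last $\mathsf b$ is a token. The top part then has $S\,y_i^-S$ on its frontier.

All other tokens are forced. The top part therefore has frontier $\mathrm{fr}(\Gamma_\sigma)$ for some $\sigma$, and by unambiguity it equals $\Gamma_\sigma$. Conversely, every $\Gamma_\sigma$ extends in this way to a parse $t_\sigma$. These are all the parses.

The two alternatives for a block use the same multiset of productions. For the top part this follows from step 2. For the tokens it holds because $\bar y_i^+$ and $\bar y_i^-$ are permutations of each other with the same last symbol. Hence $P_0(t_\sigma)$ does not depend on $\sigma$.

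**The probabilities and the threshold:** By (3) and (4), a separator contributes the matrix $(1+\lambda)N(\lambda\mu)$. Block $B_i^\pm$ contributes $K(\hat w_i^\pm)N(\lambda)$, multiplied by $\prod_jZ(t_{ij}^+)Z(t_{ij}^-)$. The latter factor does not depend on the sign. Since $(1,0)N(\lambda\mu)=u^\top$, equation (1) becomes

$$
P(t_\sigma)=C_0\;u^\top K(\hat w_1^{\sigma_1})D\cdots K(\hat w_m^{\sigma_m})D\;\mathbf 1 , \tag{6}
$$

where the positive rational $C_0$ is independent of $\sigma$.

Each factor $K(\hat w_i^\pm)D$ has bounded norm and is within $O(2^{-5\ell})$ of $E_i^\pm$. Replacing the factors by their targets one at a time changes $P(t_\sigma)/C_0$ by a total of at most $2^{O(m)}2^{-5\ell}\le\eta^2/16$.

The product of the targets telescopes. Using $J^2=-\mathrm{Id}$ and $u^\top Jv=0$, we get

$$
u^\top E_1^{\sigma_1}\cdots E_m^{\sigma_m}\mathbf 1
=u^\top\prod_i(\mathrm{Id}+\sigma_i\eta k_iJ)\,v
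=(u^\top v)\;\mathrm{Re}\prod_i\bigl(1+\sigma_i\eta k_i\sqrt{-1}\bigr).
$$

The real part equals $1-\eta^2\sum_{i<j}\sigma_i\sigma_jk_ik_j$ up to an error of at most

$$
\sum_{j\ge4}\frac{(\eta\Lambda)^j}{j!}\le(\eta\Lambda)^4\le\frac{\eta^2}{16}.
$$

Put $C=C_0\,u^\top v$. Since $u^\top v\ge1$, we conclude that

$$
\frac{P(t_\sigma)}{C}=1+\frac{\eta^2}{2}\sum_ik_i^2-\frac{\eta^2}{2}\Bigl(\sum_i\sigma_ik_i\Bigr)^2+\delta_\sigma,
\qquad|\delta_\sigma|\le\frac{\eta^2}{8}. \tag{7}
$$

The threshold is

$$
Q=C\Bigl(1+\frac{\eta^2}{2}\sum_ik_i^2-\frac{\eta^2}{4}\Bigr).
$$

**Running time:** The number $\ell$ is linear in the length of the instance. The target matrices and the vectors $w_i^\pm$ have rational entries of polynomial length. Lemma 3 is applied $8m$ times, and the sentence has length $O(m\ell^2)$. The number $C_0$ is a product of production probabilities and values of $Z$, which are computed by (2). The reduction thus takes polynomial time.

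**Correctness:**

*Yes.* If $\sum_i\sigma_ik_i=0$ for some $\sigma$, then (7) gives $P(t_\sigma)\ge Q+C\eta^2/8$.

*No.* Otherwise $(\sum_i\sigma_ik_i)^2\ge1$ for every $\sigma$, and (7) gives $P(t_\sigma)\le Q-C\eta^2/8$ for every parse.

So MPP is NP-hard. The same holds for MPPWG, because a sentence is a word-graph.

For membership in NP, note that the productions of $f$ contain no cycle of unit productions, since such a cycle would make them ambiguous. The new productions add none. Parses therefore have size linear in the sentence length, and can be guessed and evaluated in polynomial time. This proves Theorem 1(a). ∎

### 3.3 The polynomial case

Let $G$ be an STSG and $F$ a set of fragments. Let $G_F$ be the weighted grammar with elementary trees $F$, where $s\in F$ has weight $P(s)$, without normalization. The weight of a $G_F$-derivation of $t$ is the total probability of a subset of the $G$-derivations of $t$. It is therefore at most $P(t)$.

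A heaviest $G_F$-derivation for a word-graph can be found in time polynomial in the sizes of $G_F$ and the word-graph. Treat each fragment as a rule from its root to its frontier, and apply Viterbi parsing. All weights are at most 1, so cycles of unit rules are never needed.

Now let $G$ be a one-tree grammar whose tree has depth two and $d(f)\le1$. Put $f_1=f$. If $d(f)=1$, let $f_{k+1}$ be $f$ with its lower copy of $r$ replaced by $f_k$. Let $F$ consist of the productions of $G$ and the fragments $f_k$.

In any parse $t$, an occurrence overlaps at most one occurrence above it and one below it. Each connected component of the overlap relation is thus a chain. A chain of $k$ occurrences covers exactly the non-leaf nodes of a copy of $f_k$.

Different chains cover disjoint sets of nodes, so a derivation of $t$ makes independent choices in them. It follows that $P(t)$ is the product of the values $P(f_k)$ of the chains and the probabilities of the uncovered productions. This is the weight of one $G_F$-derivation of $t$. A heaviest $G_F$-derivation therefore yields a most probable parse.

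For an input of length $n$, only $k\le n$ is needed. If $r$ has at least two symbols on its right-hand side, then $f_k$ has more than $k$ leaves. Otherwise $d(f)=1$ forces $r$ to have the form $X\to X$, and $f_k$ can be removed from a derivation without lowering its weight. So only polynomially many fragments, of polynomial size, are needed. This proves Theorem 1(b). ∎

**The hypothesis of unambiguity:** It cannot simply be removed from part (a), unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Let $f$ be the complete binary tree of depth two with all labels $S$, so that $d(f)=2$. Fix any one-tree grammar with this tree.

Each occurrence of $f$ lies within a maximal connected region of nodes expanded by $S\to SS$. The probability of a parse factors over these regions and the remaining productions. A region with $k$ leaves can be replaced by any binary $S$-tree with $k$ leaves without changing the sentence. Give as advice, for each $2\le k\le n$, such a tree with maximal $P$. Let $F$ consist of these trees and the productions. The algorithm above then finds a most probable parse, so MPP is in P/poly.

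### 3.4 Approximation when the tree is part of the input

**Theorem 4.** *There is a fixed set of six productions with the following property. For every fixed $0<\varepsilon<1$, given one additional elementary tree of arbitrary depth and a sentence of length $n$, it is NP-hard to find a parse whose probability is within a factor $2^{n^{1-\varepsilon}}$ of the maximum.*

The open leaves of the tree will serve as wildcards. Amarilli et al. (2025) study a related counting problem for patterns with wildcards.

**Reduction:** The productions are

$$
S\to XS\mid\mathsf z,\qquad X\to\mathsf s\mid\mathsf o\mid U,\qquad U\to\mathsf o .
$$

The last has probability 1. The other five, and the additional tree $f$ with root $S$, have probability $1/3$. A parse chooses $X\to\mathsf o$ or $X\to U$ at each $\mathsf o$, and these choices do not affect $P_0$.

We reduce from finding a maximum independent set in a graph with vertices $1,\dots,\nu$ and $m$ edges. Put $p_i=\nu i^2+i$ and $p=p_\nu$. The differences $p_j-p_i$ for $i<j$ are distinct: the residue modulo $\nu$ determines $j-i$, and the quotient then determines $j+i$. For the $k$th edge $\{i,j\}$ with $i<j$, put $\Delta_k=p_j-p_i$.

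The tree $f$ is a right-branching chain of $L=3pm+p$ copies of $S\to XS$, whose $X$-nodes are numbered from 0. Node 0 is expanded by $X\to\mathsf s$. For $1\le k\le m$, node $3pk$ is expanded by $X\to\mathsf o$, and node $3pk+\Delta_k$ by $X\to U$. All other $X$-nodes are leaves. Note that $\lambda\ge1$.

A **segment** is the string of length $B=L+p$ with $\mathsf s$ at positions $p_1,\dots,p_\nu$ and $\mathsf o$ elsewhere. The sentence consists of $R=(2B\nu)^{\lceil1/\varepsilon\rceil}+1$ segments, followed by $\mathsf z$. Its length $n=RB+1$ is polynomial.

**Correctness:** An occurrence of $f$ must begin at some position $p_i$ of a segment, and it then lies within that segment. All its demands other than the initial $\mathsf s$ fall on positions carrying $\mathsf o$.

The copy at $p_i$ demands $X\to\mathsf o$ where the copy at $p_j$ demands $X\to U$ exactly when

$$
p_i+3pk=p_j+3pk'+\Delta_{k'}\quad\text{for some }k,k' .
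$$

Since $|p_j-p_i+\Delta_{k'}|<2p$, this means that $k=k'$ and $p_i-p_j=\Delta_k$. Thus two copies conflict exactly when their vertices are adjacent. The occurrences in a segment form an independent set, and the demands of any independent set can be met.

All occurrences in one segment overlap, since they cover the $S$-node at position $p$. Occurrences in different segments do not overlap. If segment $j$ contains $a_j$ occurrences, then

$$
Z=\prod_{j=1}^R(1+\lambda a_j).
$$

Let $a$ be the size of a maximum independent set. Since $\lambda\ge1$, we have $(1+\lambda a)/(1+\lambda(a-1))\ge1+1/\nu$. A parse in which no segment attains $a$ therefore falls short of the optimum by a factor of at least

$$
(1+1/\nu)^R\ge2^{R/\nu}>2^{n^{1-\varepsilon}}.
$$

Any parse within the stated factor thus displays a maximum independent set in some segment. ∎

### 3.5 MPS under an unambiguous SCFG plus one production

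Flattening elementary trees, as in (Sima'an, 1996), transfers the main result to MPS.

**Corollary 5.** *The grammar*

$$
S\to\mathsf aSS\mid\mathsf x\mid\mathsf b\mid\mathsf bY\mathsf c\mid\mathsf dY\mathsf b,\qquad
Y\to\mathsf aY\mid\mathsf xY\mid\mathsf a\mid\mathsf x
$$

*is unambiguous. Add the production $S\to\mathsf a\,\mathsf aSS\,\mathsf aSS$, and assign any positive rational probabilities under which $S\to\mathsf bY\mathsf c$ and $S\to\mathsf dY\mathsf b$ are equally probable. Under the resulting fixed SCFG, MPS is NP-complete.*

*Proof.* In a generated string, each $\mathsf c$ ends a token that starts at the nearest $\mathsf b$ to its left. Each $\mathsf d$ starts a token that ends at the nearest $\mathsf b$ to its right. The tokens are therefore determined, and the rest is a binary tree in prefix notation. This proves unambiguity.

Derivations in the enlarged SCFG correspond one-to-one, with equal probabilities, to derivations in the STSG that has the tree of figure 1 in place of the added production. In that STSG each sentence has at most one parse. So the probability of a generated sentence is that of its parse.

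Carry out the construction of section 3.2 with the value of $\lambda$ of this STSG. Write $\mathsf x$ for $\mathsf e$, and replace each $\mathsf c$ by the set $\{\mathsf c,\mathsf d\}$. The resulting word-graph has one sentence for each $\sigma$, and the top part of its parse is $\Gamma_\sigma$. The assumed equality of probabilities makes $P_0$ independent of $\sigma$, so (6) and (7) apply. For membership in NP, guess the sentence and compute its probability. ∎

## 4 Conclusion and discussion

The hardness of the MPP needs only one elementary tree beyond a context-free grammar, and only two interior nodes. Unless P = NP, neither number can be lowered. In these two respects the result of Sima'an (1996) cannot be strengthened further.

The proofs also refine his explanation of the hardness, namely that one maximizes a sum over derivations. When $d(f)=1$, a parse can already have exponentially many derivations, yet the problem is polynomial. Overlapping occurrences then form chains, and the contribution of a chain depends only on its length. When $d(f)\ge2$ they form branching structures, whose shapes can encode numbers of arbitrary precision. For the same reason, reweighting trees and computing the MPD can be made exact in the first case, by adding the chains $f_k$. Under $G_0$, no polynomial-time method is exact unless P = NP.

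The results have limits. In Theorem 1(a) the competing parses differ in probability by an exponentially small fraction, so that theorem concerns exact disambiguation only. The large gap of Theorem 4 uses a tree that grows with the input. Our grammars are STSGs, and are not the all-subtree grammars that Data Oriented Parsing reads off a treebank. Finally, we have not classified fixed trees of depth three or more, nor depth-two trees with $d(f)\ge2$ whose productions are ambiguous.

## References

A. Amarilli, M. Monet, P. Raphaël and S. Salvati. 2025. On the complexity of language membership for probabilistic words. arXiv:2510.08127.

I. Bezáková, A. Galanis, L. A. Goldberg and D. Štefankovič. 2018. Inapproximability of the independent set polynomial in the complex plane. In *Proceedings of STOC*.

B. Brejová, D. G. Brown and T. Vinař. 2007. The most probable annotation problem in HMMs and its application to bioinformatics. *Journal of Computer and System Sciences*, 73(7).

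C. P. de Campos. 2011. New complexity results for MAP in Bayesian networks. In *Proceedings of IJCAI*.

F. Casacuberta and C. de la Higuera. 2000. Computational complexity of problems on probabilistic grammars and transducers. In *Proceedings of ICGI*.

J.-C. Chappelier and M. Rajman. 2001. Polynomial tree substitution grammars: an efficient framework for Data-Oriented Parsing. In *Proceedings of RANLP*.

A. Galanis, D. Štefankovič and E. Vigoda. 2020. The complexity of approximating averages on bounded-degree graphs. In *Proceedings of FOCS*.

M. R. Garey and D. S. Johnson. 1979. *Computers and Intractability*. Freeman.

J. Goodman. 1998. *Parsing Inside-Out*. PhD thesis, Harvard University. arXiv:cmp-lg/9805007.

R. B. Lyngsø and C. N. S. Pedersen. 2002. The consensus string problem and the complexity of comparing hidden Markov models. *Journal of Computer and System Sciences*, 65(3).

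T. Matsuzaki, Y. Miyao and J. Tsujii. 2005. Probabilistic CFG with latent annotations. In *Proceedings of ACL*.

K. Sima'an. 1996. Computational complexity of probabilistic disambiguation by means of tree-grammars. In *Proceedings of COLING*. arXiv:cmp-lg/9606019.

K. Sima'an. 1999. *Learning Efficient Disambiguation*. PhD thesis, Utrecht University. arXiv:cs/9906006.
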